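# Generalized Instrumental Sets: Finding Is Fixed-Parameter Tractable, Testing Is W[1]-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized instrumental sets of Brito and Pearl are a graphical tool for identifying the direct effects of $k$ given causes on an outcome in a linear model. The fastest published search known to us takes time $\mathcal O(k(k!)^2n^{4k+1})$. For acyclic causal graphs with $n$ observed nodes and $m$ directed or bidirected edges, we find such a set, or report that none exists, in deterministic time $\mathcal O(nm)+2^{\mathcal O(k)}m$. A randomized algorithm with one-sided error takes time $2^kn^{\mathcal O(1)}$. The search is thus polynomial for $k=\mathcal O(\log n)$. Unless FPT = W[1], this range cannot be enlarged by any computable, nondecreasing, unbounded factor. In contrast, we prove that testing a given set is W[1]-hard with parameter $k$.

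## 1 Introduction

A linear structural equation model expresses each variable as a weighted sum of its direct causes and an error term (Bollen, 1989). When the errors are correlated, regression need not recover the weights, and one often turns to instrumental variables. Brito and Pearl (2002) proposed to treat $k$ causes of an outcome together, using $k$ instruments that each have their own conditioning set. We study how fast these *generalized instrumental sets* can be found in an acyclic causal graph whose nodes are all observed, with confounding represented by bidirected edges.

Van der Zander and Liśkiewicz (2016) proved that testing a proposed set is NP-complete. They also showed that a set can be found in time $\mathcal O(k(k!)^2n^{4k+1})$, by testing every set of $k$ nodes, and they asked whether this enumeration is avoidable. Kumor et al. (2019) list the complexity of the search as open.

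We show that the enumeration is avoidable and that $k$ can be removed from the exponent of $n$. For given causes, our algorithm runs in time $\mathcal O(nm)+2^{\mathcal O(k)}m$. It uses a freedom that a test does not have: an instrument may be exchanged for another node on its path. After suitable exchanges, the part of a solution that a network flow cannot handle runs through at most $k$ nodes. We can list at most $4^k$ possibilities for these nodes.

We complement the algorithm with two lower bounds, both under the assumption FPT $\ne$ W[1]. Let $g$ be any positive, computable, nondecreasing, unbounded function.

| Task | Polynomial time for | No polynomial time for |
|---|---|---|
| Testing | $k=\mathcal O(1)$ (van der Zander and Liśkiewicz, 2016) | $k\le g(n)$ (Theorem 6.2) |
| Finding | $k=\mathcal O(\log n)$ (Theorem 4.1) | $k\le g(n)\log n$ (Theorem 6.1) |

Section 2 fixes notation and states the tools we cite. Section 3 recalls instrumental sets and earlier work. The algorithmic results are stated in Section 4 and proved in Section 5. Section 6 contains the lower bounds.

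## 2 Preliminaries

**Graphs, Paths, d-Separation.** A *causal graph* $\mathcal G=(\mathbf V,\mathbf E)$ has directed and bidirected edges and no directed cycle. Two nodes may be joined by an edge of each kind. All nodes are observed. We write $n=|\mathbf V|$ and $m=|\mathbf E|$, and we assume that no node is isolated, so that $n\le 2m$. Parents and ancestors are denoted by $Pa$ and $An$. Every node is its own ancestor and descendant.

A *path* has distinct nodes and specified edges, and it may consist of one node. We write $\pi[U\sim V]$ for the part of $\pi$ from $U$ to $V$. A path *points to* one of its ends if it has an edge with an arrowhead at that end. An inner node is a *collider* if both of its edges on the path have an arrowhead at it. A path without colliders is *unblocked*. Every node of an unblocked path is an ancestor of one of its ends.

A set $\mathbf W$ containing neither $Y$ nor $Z$ *d-separates* them if every path between them has a non-collider in $\mathbf W$ or a collider outside $An(\mathbf W)$. Disjoint paths always means node-disjoint paths.

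**Parameterized Complexity.** A problem with parameter $k$ is in FPT if it can be solved in time $f(k)n^{\mathcal O(1)}$ for a computable $f$. If a W[1]-hard problem is in FPT, then FPT = W[1]. Deciding whether a graph has a clique of size $q$ is W[1]-hard with parameter $q$ (Downey and Fellows, 1995). We write $[k]=\{1,\dots,k\}$, and logarithms are binary.

**Tools.** The first tool is the moralization criterion for graphs with bidirected edges.

**Fact 2.1** (Richardson, 2003). *Let $Y,Z\notin\mathbf W$ and $\mathbf A=An(\{Y,Z\}\cup\mathbf W)$. In the* augmented graph *on $\mathbf A$, two nodes are adjacent if they are joined by a path inside $\mathbf A$ whose inner nodes, if any, are all colliders. Then $\mathbf W$ d-separates $Y$ and $Z$ if and only if it meets every path between them in the augmented graph.*

An *$s$–$t$ separator* in a digraph is a set of nodes other than $s,t$ that meets every directed path from $s$ to $t$.

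**Fact 2.2** (Chitnis et al., 2013, Lemma 4.2). *In a digraph with $N$ nodes and $M$ arcs one can list, in time $\mathcal O(4^kk(N+M))$, at most $4^k$ $s$–$t$ separators of size at most $k$ with the following property. For every $s$–$t$ separator $\mathbf S$ of size at most $k$ there is a listed $\mathbf S'$ such that each node with a path to $t$ avoiding $\mathbf S$ also has a path to $t$ avoiding $\mathbf S'$.*

The list consists of the *important separators* (Marx, 2006) from $t$ to $s$ in the reversed digraph. To obtain $\mathbf S'$ from $\mathbf S$, enlarge the set of nodes reaching $t$ as far as separators of size at most $|\mathbf S|$ permit, and take an inclusion-minimal separator achieving this.

**Fact 2.3** (Naor et al., 1995). *In time $2^{\mathcal O(k)}n\log n$ one can construct $2^{\mathcal O(k)}\log n$ colorings $\chi:\mathbf V\to[k]$ such that every set of $k$ nodes is colored injectively by one of them.*

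## 3 Identification with Instrumental Sets

Fix a node $Y$ and a set $\mathbf X\subseteq Pa(Y)$ of size $k\ge1$. Let $\overline{\mathcal G}$ be $\mathcal G$ without the edges $X\to Y$ for $X\in\mathbf X$.

**Definition 3.1** (Brito and Pearl, 2002). *A set $\mathbf Z$ is a* generalized instrumental set *(GIS) relative to $(\mathbf X,Y)$ if there are orderings $Z_1,\dots,Z_k$ of $\mathbf Z$ and $X_1,\dots,X_k$ of $\mathbf X$, sets $\mathbf W_i$ and paths $\pi_i$ such that:*

*(a) $\pi_i$ is an unblocked path from $Z_i$ to $X_i$ avoiding $Y$, and $\{Z_i\}\cup\mathbf W_i$ contains no descendant of $Y$.*

*(b) $\mathbf W_i$ contains no node of $\pi_i$ and d-separates $Z_i$ from $Y$ in $\overline{\mathcal G}$.*

*(c) For $i<j$, the node $Z_j$ is not on $\pi_i$, and for every common node $V$ of $\pi_i$ and $\pi_j$, both $\pi_i[V\sim X_i]$ and $\pi_j[Z_j\sim V]$ point to $V$.*

We have left the final edge $X_i\to Y$ out of each path. As in the original definition, $\mathbf Z$ may intersect $\mathbf X$. Brito and Pearl associate with a GIS a system of linear equations for the coefficients of the edges $X_i\to Y$. Our results concern the graphical conditions only.

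Several restricted problems are understood. A single conditional instrument can be found in polynomial time (van der Zander et al., 2015). If all $\mathbf W_i$ must be empty, a set can be found in time $\mathcal O(nm)$, and if they must be equal, a given set can be tested in polynomial time (van der Zander and Liśkiewicz, 2016). Finding a set with equal $\mathbf W_i$ is NP-complete (Kumor et al., 2019). Chen et al. (2017) combine the general definition with auxiliary variables and obtain polynomial time for graphs of bounded degree.

The half-trek criterion (Foygel et al., 2012) and the cutset criteria (Kumor et al., 2019, 2020) have polynomial algorithms. They check other conditions and do not decide whether a GIS exists.

## 4 Finding Instruments

Our main result replaces the bound $\mathcal O(k(k!)^2n^{4k+1})$ in Theorem 4.3 of van der Zander and Liśkiewicz (2016).

**Theorem 4.1.** *There is a deterministic algorithm that, given a causal graph $\mathcal G$, a node $Y$ and a set $\mathbf X$ of $k$ parents of $Y$, returns a GIS relative to $(\mathbf X,Y)$ with its conditioning sets and paths, or returns $\perp$ if none exists. It runs in time $\mathcal O(nm)+2^{\mathcal O(k)}m$.*

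The time is polynomial for $k=\mathcal O(\log n)$. For $k\le\varepsilon\log n$, with an absolute constant $\varepsilon>0$, it is $\mathcal O(nm)$. This equals the bound quoted above for sets without any conditioning. If $\mathbf X$ is not prescribed and $Y$ has $d$ parents, we can try every subset of them in total time $2^{\mathcal O(d)}nm$.

We have not optimized the constant in the exponent of Theorem 4.1. With randomization the base can be taken to be 2.

**Theorem 4.2.** *The same task has a randomized algorithm using time $2^kn^{\mathcal O(1)}$ and polynomial space. Every output other than $\perp$ is correct. If a GIS exists, the algorithm returns one with probability at least $2/3$.*

## 5 Fixed-Parameter Algorithms

A proper descendant of $Y$ cannot occur in any $\pi_i$ or $\mathbf W_i$. By Fact 2.1 it is also irrelevant to the separations in Definition 3.1. We delete these nodes and assume from now on that $Y$ has no children.

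### 5.1 Canonical Separators

For a node $V$ define, in $\overline{\mathcal G}$:

- $\mathbf A_V=An(\{V,Y\})$;
- $\mathbf D_V$, the set of nodes joined to $Y$ by a path of bidirected edges inside $\mathbf A_V$, including $Y$ itself;
- $\mathbf B_V=\mathbf D_V\cup Pa(\mathbf D_V)$.

All these sets can be tabulated in time $\mathcal O(nm)$. We have $Y\in\mathbf B_Y\subseteq\mathbf B_V\subseteq\mathbf A_V$, and

$$U\in\mathbf A_V\quad\Longrightarrow\quad \mathbf A_U\subseteq\mathbf A_V,\quad \mathbf D_U\subseteq\mathbf D_V,\quad \mathbf B_U\subseteq\mathbf B_V. \tag{1}$$

In particular, $\mathbf B_U=\mathbf B_Y$ for $U\in\mathbf A_Y$. Since $\mathbf A_V$ is closed under taking parents, a directed path of $\overline{\mathcal G}$ that starts outside $\mathbf A_V$ stays outside it.

The set $\mathbf B_V\setminus\{Y\}$ is the Markov blanket of $Y$ in $\mathbf A_V$ (Richardson, 2003). It plays the role that nearest separators play in van der Zander and Liśkiewicz (2016, Lemma 5.2), where the conditioning set is also fixed before the path is chosen.

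**Lemma 5.1.** *Let $\pi$ be an unblocked path that starts at $Z$ and avoids $Y$. Some set disjoint from $\pi$ d-separates $Z$ from $Y$ in $\overline{\mathcal G}$ if and only if $\pi$ avoids $\mathbf B_Z$. In that case $\mathbf B_Z\setminus\{Y\}$ is such a set.*

*Proof.* As $Y$ has no children, its neighbors in the augmented graph on $\mathbf A_Z$ are exactly the nodes of $\mathbf B_Z\setminus\{Y\}$. If $\pi$ avoids $\mathbf B_Z$, then $Z$ is not one of them. Fact 2.1, applied to $\mathbf W=\mathbf B_Z\setminus\{Y\}\subseteq\mathbf A_Z$, gives the separation.

Suppose instead that $\pi$ contains $V\in\mathbf B_Z$, and let $\mathbf W\not\ni Y$ be disjoint from $\pi$. The path $\pi[Z\sim V]$ is unblocked and has both ends in $\mathbf A_Z$, so it lies in $\mathbf A_Z$. Together with the augmented edge from $V$ to $Y$, it connects $Z$ to $Y$ and avoids $\mathbf W$. This connection persists in the augmented graph on $An(\{Y,Z\}\cup\mathbf W)\supseteq\mathbf A_Z$. Hence $\mathbf W$ does not separate. $\square$

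Call $Z$ a *candidate* if $Z\notin\mathbf B_Z$.

**Lemma 5.2.** *Let $Z$ be a candidate.*

*(i) Every node of $\mathbf A_Z\setminus\mathbf B_Z$ is a candidate.*

*(ii) A directed path that starts at $Z$ and avoids $\mathbf B_Y$ also avoids $\mathbf B_Z$.*

*(iii) Let $T\to U$ be an edge with $T\notin\mathbf B_Z$ and $U\notin\mathbf B_Y$. If $U$ is not a candidate, then $U\notin\mathbf A_Z$.*

*Proof.* Part (i) follows from (1).

For (ii), if $Z\in\mathbf A_Y$ then $\mathbf B_Z=\mathbf B_Y$. Otherwise no proper descendant of $Z$ in $\overline{\mathcal G}$ is an ancestor of $Y$ or of $Z$. The path then meets $\mathbf A_Z$ only in $Z$.

For (iii), we have $U\in\mathbf B_U\setminus\mathbf B_Y$, so $U\notin\mathbf A_Y$. Thus $U$ has no child in $\mathbf A_U$ in $\overline{\mathcal G}$, and $U\in\mathbf B_U$ forces $U\in\mathbf D_U$. If $U$ were in $\mathbf A_Z$, then (1) would give $U\in\mathbf D_Z$, and hence $T\in\mathbf B_Z$. $\square$

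### 5.2 From Instruments to Half-Treks

A *half-trek* (Foygel et al., 2012) from $Z$ is here a path of one of the forms

$$Z\to\cdots\to X\qquad\text{or}\qquad Z\leftrightarrow U\to\cdots\to X,$$

where the directed part may be a single node. Its *body* is the node set of the directed part. Thus the start $Z$ belongs to the body only in the first form. The half-trek is *admissible* if it avoids $\mathbf B_Z$. Its start is then a candidate.

A *system* consists of $k$ admissible half-treks, one ending at each node of $\mathbf X$, with distinct starts and disjoint bodies. The start of one half-trek may lie in the body of another.

The shortening step in the next proof is a variant of Lemma 2 of Brito and Pearl (2002). Foygel et al. (2012) use a related rearrangement of half-treks.

**Lemma 5.3.** *A GIS exists if and only if a system exists. Given the sets $\mathbf B_V$, a system can be converted into a GIS, with conditioning sets and paths, in time $\mathcal O(kn)$.*

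*Proof.* "$\Rightarrow$": Each $\pi_i$ consists of a maximal initial part $Z_i\leftarrow\cdots\leftarrow Z_i'$, possibly trivial, followed by a half-trek $\pi_i'$ from $Z_i'$. By Lemma 5.1 it avoids $\mathbf B_{Z_i}$, which contains $\mathbf B_{Z_i'}$ by (1). So $\pi_i'$ is admissible.

Let $i<j$ and let $V$ lie on both $\pi_i$ and $\pi_j$. Since $\pi_j[Z_j\sim V]$ points to $V$, we have $V\ne Z_j'$. Since $\pi_i[V\sim X_i]$ points to $V$, the node $V$ is not in the body of $\pi_i'$. The starts are therefore distinct and the bodies disjoint.

"$\Leftarrow$": Define a digraph on the starts, with an arc from $Z$ to $Z'\ne Z$ if $Z$ lies in the body of the half-trek from $Z'$. A start with an outgoing arc is not in its own body, so its half-trek begins with a bidirected edge.

Suppose this digraph has a directed cycle. Simultaneously give each $Z$ on the cycle a new half-trek, namely the suffix starting at $Z$ of the half-trek of its successor. These directed paths are admissible by Lemma 5.2(ii). The sets of starts and ends are unchanged, and the bodies are subsets of distinct old bodies. We obtain a system with fewer bidirected edges. After at most $k$ rounds, each taking time $\mathcal O(n)$, the digraph is acyclic.

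Number the half-treks $\pi_1,\dots,\pi_k$ so that all arcs go from smaller to larger indices. Let $i<j$. Then $Z_j$ is neither $Z_i$ nor in the body of $\pi_i$, so it is not on $\pi_i$. A common node $V$ must therefore be a body node of $\pi_j$ other than $Z_j$, and $\pi_j[Z_j\sim V]$ points to it. Since $V$ is not in the body of $\pi_i$, we have $V=Z_i$ and $\pi_i$ begins with a bidirected edge. This proves condition (c). Lemma 5.1 gives (a) and (b) with $\mathbf W_i=\mathbf B_{Z_i}\setminus\{Y\}$. $\square$

If $\mathbf X$ meets $\mathbf B_Y$, there is no system. We assume from now on that it does not.

### 5.3 Locating the Tied Half-Treks

An admissible half-trek is *tied* if it begins with $Z\leftrightarrow U$ for some $U\in\mathbf A_Z$. Otherwise it is *free*. We encode the free half-treks in a two-layer flow graph, similar to those of Foygel et al. (2012) and van der Zander and Liśkiewicz (2016).

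The graph $\mathcal F$ has a *source* $Z^+$ for each candidate $Z$ and a node $V^-$ for each $V\notin\mathbf B_Y$. Its arcs are

$$
\begin{aligned}
&Z^+\to Z^- &&\text{for each candidate } Z,\\
&Z^+\to U^- &&\text{for each candidate } Z \text{ and edge } Z\leftrightarrow U \text{ with } U\notin\mathbf A_Z,\\
&U^-\to V^- &&\text{for each edge } U\to V \text{ with } U,V\notin\mathbf B_Y.
\end{aligned}
$$

It is acyclic and has size $\mathcal O(m)$. Its paths from $Z^+$ to $V^-$ correspond exactly to the free half-treks from $Z$ to $V$, and the nodes they visit in the second layer form the body. Indeed, a path beginning with an arc of the first kind is admissible by Lemma 5.2(ii). A path beginning with an arc of the second kind has its body outside $\mathbf A_Z$, so the body avoids both $\mathbf B_Z$ and $Z$.

Tied half-treks are the obstacle to a flow algorithm, because the nodes they may use depend on their start. The next lemma confines this obstacle to $k$ nodes.

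**Lemma 5.4.** *In time $\mathcal O(4^kkm)$ one can list at most $4^k$ sets $\mathbf K$, each of at most $k$ candidates, with the following property. If a system exists, then there are a system and a listed $\mathbf K$ such that every candidate in the body of a tied half-trek of that system belongs to $\mathbf K$.*

*Proof.* Add to $\mathcal F$ a node $s$ with arcs to all sources, and a node $t$ with arcs from all nodes of $\mathbf X^-$. For each separator $\mathbf S'$ provided by Fact 2.2, list the set $\mathbf K=\{Z: Z^+\in\mathbf S'\}$.

Choose a system with the smallest possible number $b$ of tied half-treks. Let $\mathbf O$ be the set of their starts and $\mathbf R$ the union of their bodies. Let $\mathbf X_0$ be the set of ends of the free half-treks, so that $\mathbf X\subseteq\mathbf X_0\cup\mathbf R$. Obtain $\mathcal F_0$ from $\mathcal F$ by deleting $\mathbf O^+$ and all outgoing arcs of the nodes in $\mathbf R^-$. The free half-treks give $k-b$ disjoint paths in $\mathcal F_0$ from sources onto $\mathbf X_0^-$. These paths avoid $\mathbf R^-$.

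We claim that $\mathcal F_0$ does not contain $k-b+1$ disjoint paths from sources to $\mathbf X_0^-\cup\mathbf R^-$. Suppose it does. Regard our $k-b$ paths as a flow with unit node capacities and augment it once. Augmentation preserves the ends already in use. We obtain $k-b+1$ disjoint paths whose ends are the nodes of $\mathbf X_0^-$ and one node $V^-$ with $V\in\mathbf R$. Since the nodes of $\mathbf R^-$ have no outgoing arcs, $V^-$ is the only one of them on these paths.

Let $\tau$ be the tied half-trek whose body contains $V$. In $\mathcal F$, extend the path ending at $V^-$ along the rest of $\tau$. We now have $k-b+1$ free half-treks with distinct starts outside $\mathbf O$. Their bodies are disjoint, and they avoid the bodies of the tied half-treks other than $\tau$. Together with those $b-1$ tied half-treks they form a system. This contradicts the choice of $b$ and proves the claim.

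By Menger's theorem, some set $\mathbf S_0$ of $k-b$ nodes meets every path of $\mathcal F_0$ from a source to $\mathbf X_0^-\cup\mathbf R^-$. It has one node on each of our $k-b$ disjoint paths, so it avoids $\mathbf R^-$. Put

$$\mathbf S=\mathbf S_0\cup\mathbf O^+ .$$

This is an $s$–$t$ separator of size $k$. To see this, take an $s$–$t$ path avoiding $\mathbf O^+$. Its part from the source to the first node of $\mathbf X_0^-\cup\mathbf R^-$ lies in $\mathcal F_0$ and therefore meets $\mathbf S_0$.

Every node of $\mathbf R^-$ reaches $t$ along its own body, avoiding $\mathbf S$. By Fact 2.2 there is a listed $\mathbf S'$ such that every node of $\mathbf R^-$ has a path to $t$ avoiding $\mathbf S'$. If $T\in\mathbf R$ is a candidate, we can prefix this path with $s\to T^+\to T^-$. As $\mathbf S'$ is a separator, it must contain $T^+$. $\square$

### 5.4 Finding Generalized Instruments

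Fix a listed set $\mathbf K$ and a coloring $\chi:\mathbf V\to[k]$. We use color coding (Alon et al., 1995) to keep the starts distinct.

A *stub* is an admissible half-trek $Z\leftrightarrow T_1\to\cdots\to T_r$, with $r\ge 1$, whose body lies in $\mathbf K$. Its *tip* is $T_r$. A *packing* is a possibly empty set of stubs with disjoint bodies and differently colored starts. Its *signature* $(\mathbf H,\mathbf T,C)$ consists of the union of the bodies, the set of tips, and the set of colors of the starts. Since $\mathbf T\subseteq\mathbf H\subseteq\mathbf K$ and $C\subseteq[k]$, there are at most $6^k$ signatures.

For a signature, modify $\mathcal F$ as follows.

1. Delete the sources $Z^+$ with $\chi(Z)\in C$.
2. Delete the nodes $V^-$ with $V\in\mathbf H\setminus\mathbf T$.
3. For $T\in\mathbf T$, delete all arcs entering $T^-$, and all arcs $T^-\to U^-$ for which $U$ is a candidate.

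The signature is *completable* if the resulting graph has $k$ disjoint paths that end in $\mathbf X^-$ and start at remaining sources or in $\mathbf T^-$. At most $k$ flow augmentations decide this and find the paths, in time $\mathcal O(km)$.

**Lemma 5.5.** *(i) A packing with a completable signature yields a system.*

*(ii) If a system and $\mathbf K$ are as in Lemma 5.4, and $\chi$ is injective on the starts of the system, then some packing has a completable signature.*

*Proof.* (i) Each of the $k$ paths that starts at a source gives a free half-trek. A path that starts at $T^-$ with $T\in\mathbf T$ is appended to the stub with tip $T$. Unused stubs are discarded.

Consider an extended stub with start $Z$. If the appended path has a second node $U^-$, then $U$ is not a candidate, $U\notin\mathbf B_Y$, and $T\notin\mathbf B_Z$. By Lemma 5.2(iii), $U$ and all later nodes lie outside $\mathbf A_Z$. They therefore avoid $\mathbf B_Z$ and $Z$, and the extension is an admissible half-trek.

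The $k$ paths meet $\mathbf H^-$ only in tips at which they start, so all bodies are disjoint. The starts of the stubs have different colors in $C$. The other starts are distinct and have colors outside $C$. We thus have a system.

(ii) The first body node of a tied half-trek is a candidate by Lemma 5.2(i). From each tied half-trek take the longest initial part whose body consists of candidates. These bodies lie in $\mathbf K$, so the parts form a packing. By maximality, a node following a tip is not a candidate. Hence the suffixes starting at the tips, together with the free half-treks, give $k$ disjoint paths that survive all three modifications. $\square$

```
function FIND-GIS(G, X, Y)
    Delete the proper descendants of Y
    Tabulate A_V and B_V for all nodes V
    if X meets B_Y then return ⊥
    Build the flow graph F
    for each set K of Lemma 5.4 and each coloring χ of Fact 2.3 do
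        Compute one packing for every signature that occurs
        if one of these signatures is completable then
            Build a system (Lemma 5.5)
            return the GIS obtained from it (Lemma 5.3)
    return ⊥
```

Figure 1: The deterministic search.

*Proof of Theorem 4.1.* The algorithm in Fig. 1 is correct by Lemmas 5.3–5.5 and Fact 2.3. It remains to compute the packings and bound the time.

The body of a stub determines its directed part, since its nodes must appear in topological order. For each nonempty $\mathbf P\subseteq\mathbf K$ and each candidate $Z$, we can therefore check in time $k^{\mathcal O(1)}$ whether there is a stub with start $Z$ and body $\mathbf P$. This uses adjacency tables and the table of the sets $\mathbf B_Z$, all built once in time $\mathcal O(nm)$. Keep one stub for each pair of a body and a start color. Exchanging a stub for the kept one turns a packing into a packing with the same signature.

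Whether a stub can be added to a packing depends only on the signature of the packing, and so does the new signature. Starting from the empty packing, we thus reach every signature that occurs by adding kept stubs, and we store one packing for each. There are at most $6^k$ signatures and $k2^k$ kept stubs. Including the flow computations, one pair $(\mathbf K,\chi)$ costs $2^{\mathcal O(k)}m$.

There are $2^{\mathcal O(k)}\log n$ pairs, so the total time is $\mathcal O(nm+c^km\log n)$ for a constant $c$. Finally, $c^k\log n\le c^{2k}+\log^2n$ and $\log^2 n=\mathcal O(n)$. $\square$

**Remark 5.6.** Suppose that $\mathbf X=Pa(Y)$ and that no bidirected edge outside those at $Y$ joins a node to one of its ancestors. Then there are no tied half-treks, and one flow computation in $\mathcal F$ suffices. The search takes time $\mathcal O(nm)$ for every $k$. This class contains the graphs on which van der Zander and Liśkiewicz (2016) prove testing NP-hard.

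### 5.5 A Randomized Search

We combine a determinant that enumerates disjoint paths with the multilinear sieve of Koutis (2008) and Williams (2009). We use the sieve in its inclusion–exclusion form (Björklund et al., 2017; see also Eiben et al., 2024).

*Proof of Theorem 4.2.* Take a system with the fewest edges, if one exists. Every candidate in one of its bodies is a start. Otherwise we could replace that half-trek by its suffix from this candidate, using Lemma 5.2(ii). It therefore suffices to look for a system whose bodies contain at most $k$ candidates in total.

Extend $\mathcal F$ to a graph $\mathcal F'$. For each candidate $Z$ and each $T\in\mathbf A_Z\setminus(\mathbf B_Z\cup\{Z\})$, add a node $T^Z$. Add the following arcs whenever both ends exist:

- $Z^+\to T^Z$ if $Z\leftrightarrow T$;
- $T^Z\to U^Z$ if $T\to U$;
- $T^Z\to U^-$ if $T\to U$ and $U\notin\mathbf A_Z$.

Call $T^-$ and the nodes $T^Z$ the *copies* of $T$. By Lemma 5.2(i), only candidates have more than one copy. Finally, add nodes $s_1,\dots,s_k$ with arcs to all sources, and for each $X\in\mathbf X$ a node $t_X$ with arcs from all copies of $X$.

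The graph $\mathcal F'$ is acyclic and has $\mathcal O(n^2)$ nodes. Its $s_i$–$t_X$ paths correspond exactly to the admissible half-treks ending at $X$. The copies on such a path are those of the body. A *linkage* is a set of $k$ disjoint paths from the nodes $s_i$ to the nodes $t_X$. Its *weight* is the number of copies of candidates that it visits. It is *clean* if it visits no two copies of the same node. Clean linkages are thus systems with numbered half-treks, and we seek one of weight at most $k$.

Work in characteristic 2. Give each arc $e$ a variable $y_e$, and give all copies of a candidate $T$ the same variable $x_T$. Let $M_{i,X}$ be the sum, over all $s_i$–$t_X$ paths, of the product of the variables on the path. By the Lindström–Gessel–Viennot lemma (Lindström, 1973), $\det M$ is the sum of the corresponding products over all linkages. Different linkages have different monomials in $y$.

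For $0\le d\le k$, let $P_d$ be the part of $\det M$ of degree $d$ in $x$. With new variables $r_{T,j}$, put

$$\Phi_d=\sum_{J\subseteq[d]}P_d\Big|_{x_T=\sum_{j\in J}r_{T,j}} .$$

A linkage visiting copies of the candidates $T_1,\dots,T_d$ contributes its monomial in $y$ times

$$\sum_{f:[d]\to[d]}2^{\,d-|f([d])|}\prod_{a=1}^d r_{T_a,f(a)}=\det\,(r_{T_a,j})_{a,j\in[d]} .$$

The equality holds because only bijections survive in characteristic 2. This determinant is a nonzero polynomial exactly when the $T_a$ are distinct. Hence $\Phi_d\ne0$ if and only if there is a clean linkage of weight $d$.

The entries of $M$ can be evaluated along a topological order. To evaluate $P_d$, replace each $x_T$ by $zx_T$ and interpolate the determinant, which has degree at most $kn$ in $z$. So $\Phi_d$ can be evaluated with $2^dn^{\mathcal O(1)}$ field operations in polynomial space. Its degree is $\mathcal O(n^2)$. A nonzero polynomial of degree $\delta$ vanishes at a uniformly random point over a finite field $\mathbb F$ with probability at most $\delta/|\mathbb F|$ (Schwartz, 1980). A field of polynomial size thus gives a test with no false positives and error probability at most $n^{-c}$, for any desired constant $c$.

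The test applies equally after arcs have been deleted. If it fails on $\mathcal F'$ for all $d\le k$, return $\perp$. Otherwise go through the arcs, deleting each one whose removal still lets the test succeed for some $d\le k$. There are polynomially many tests, so for large enough $c$ all are correct with probability at least $2/3$. In that case the remaining arcs are exactly those of a clean linkage. Check that they are, returning $\perp$ if not, and apply Lemma 5.3. $\square$

## 6 Intractability Results

Throughout this section, $g:\mathbb N\to\mathbb N$ is any positive, computable, nondecreasing, unbounded function. The first result shows that the dependence on $k$ in Theorem 4.1 is optimal up to the constant in the exponent, provided FPT $\ne$ W[1]. No exponential time hypothesis is needed.

**Theorem 6.1.** *Unless FPT = W[1], no deterministic algorithm decides whether a GIS relative to $(\mathbf X,Y)$ exists*

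*(i) in polynomial time on the instances with $k\le g(n)\log n$, or*

*(ii) in time $2^{k/g(k)}n^{\mathcal O(1)}$ on all instances.*

*This holds even if $\mathbf X=Pa(Y)$.*

The second result strengthens the NP-hardness theorem of van der Zander and Liśkiewicz (2016), in whose reduction $k$ grows with the number of clauses.

**Theorem 6.2.** *Testing whether a given set is a GIS relative to $(\mathbf X,Y)$ is W[1]-hard with parameter $k$, even if $\mathbf X=Pa(Y)$. Unless FPT = W[1], it has no deterministic polynomial algorithm on the instances with $k\le g(n)$.*

Both proofs use one construction. A *routing instance* consists of a DAG $\mathcal H$ with node set $\mathbf U$, distinct *targets* $T_1,\dots,T_p\in\mathbf U$, and *requests* $r=(S_r,\mathbf L_r)$ with $S_r\in\mathbf L_r\subseteq\mathbf U$. A *routing* chooses $p$ distinct requests and disjoint directed paths for them. The path for $r$ must start at $S_r$, stay in $\mathbf L_r$, and end at a target.

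Build a causal graph $\mathcal G_1$ by adding to $\mathcal H$:

- a node $Y$;
- for each $i\in[p]$, a node $X_i$ with edges $T_i\to X_i\to Y$ and $X_i\leftrightarrow Y$;
- for each request $r$, nodes $Q_r,Z_r$ with edges $Y\leftrightarrow Q_r\to Z_r\leftrightarrow S_r$, and edges $V\to Q_r$ for all $V\in\mathbf U\setminus\mathbf L_r$.

Obtain $\mathcal G_2$ from $\mathcal G_1$ by adding, for each $V\in\mathbf U$, a node $X_V$ with edges $V\leftrightarrow X_V\to Y$ and $X_V\leftrightarrow Y$. Both graphs are acyclic. In each of them we take $\mathbf X=Pa(Y)$, so $k=p$ in $\mathcal G_1$ and $k=p+|\mathbf U|$ in $\mathcal G_2$. Bidirected edges at $Y$ are also used to force nodes into a conditioning set by van der Zander and Liśkiewicz (2016) and by Kumor et al. (2019).

**Lemma 6.3.** *(i) If there are exactly $p$ requests, the nodes $Z_r$ form a GIS in $\mathcal G_1$ if and only if a routing exists.*

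*(ii) For any number of requests, $\mathcal G_2$ has a GIS if and only if a routing exists.*

*Proof.* In both graphs $\mathbf B_V=\{Y\}$ for $V\in\mathbf U$. Moreover $\mathbf D_{Z_r}=\{Y,Q_r\}$, so

$$\mathbf B_{Z_r}=\{Y,Q_r\}\cup(\mathbf U\setminus\mathbf L_r).$$

The nodes $Q_r$ and the nodes of $\mathbf X$ have bidirected edges to $Y$. The candidates are therefore exactly the nodes of $\mathbf U$ and the nodes $Z_r$.

An unblocked path from $Z_r$ to $X_i$ that avoids $\mathbf B_{Z_r}$ must begin with $Z_r\leftrightarrow S_r$ and continue along directed edges. The only parent of $X_i$ is $T_i$, and no directed edge enters $\mathbf U$ from outside. So these paths are exactly the paths

$$Z_r\leftrightarrow S_r\to\cdots\to T_i\to X_i \tag{2}$$

whose part from $S_r$ to $T_i$ lies in $\mathbf L_r$.

(i) Two paths of the form (2) with different starts can meet only in their bodies. The suffix from a body node never points to that node. Condition (c) therefore holds exactly when the paths are disjoint, and Lemma 5.1 gives the claim.

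(ii) By Lemma 5.3 we may consider systems. The node $X_V$ has no parents and is not a candidate, so the only admissible half-trek ending there is $V\leftrightarrow X_V$. These half-treks use up all nodes of $\mathbf U$ as starts. The half-treks to $X_1,\dots,X_p$ must then start at distinct nodes $Z_r$. They have the form (2) and disjoint bodies, so they give a routing. Conversely, the paths (2) of a routing and the half-treks $V\leftrightarrow X_V$ form a system. $\square$

The next proof writes each choice among $N$ objects with about $\log N$ bits. This is a known way to relate subexponential time to parameterized complexity (see Flum and Grohe, 2006, Chapter 16).

*Proof of Theorem 6.1.* We reduce from the problem of finding a clique of size $q$ in a simple graph $\Gamma$ with $N$ vertices, where $2\le q\le N$. Give the vertices distinct binary codes of length $\ell=\lceil\log N\rceil$.

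For each ordered pair $(i,j)$ of distinct elements of $[q]$, the DAG $\mathcal H$ contains a *ladder*. It has $\ell$ levels of two nodes, labeled 0 and 1, and all arcs from each level to the next. A binary word of length $\ell$ selects one node on each level.

There are $p=q+\binom q2$ *roles*. Role $i\in[q]$ uses the ladders $(i,j)$ for all $j\ne i$. Role $\{i,j\}$ uses the ladders $(i,j)$ and $(j,i)$. If a role uses the ladders $\Lambda_1,\dots,\Lambda_h$, listed in lexicographic order, it gets private *connectors* $C_0,\dots,C_h$. For $a\in[h]$ we add arcs from $C_{a-1}$ to the first level of $\Lambda_a$, and from the last level of $\Lambda_a$ to $C_a$. The target of the role is $C_h$. All roles respect the same order of ladders, so $\mathcal H$ is acyclic.

Each request belongs to a role and starts at the connector $C_0$ of that role. Its set $\mathbf L_r$ consists of the connectors of the role and the following ladder nodes.

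- Role $i$ has one request for each vertex $v$. In each of its ladders it allows the nodes selected by the code of $v$.
- Role $\{i,j\}$, with $i<j$, has one request for each ordered pair $(u,w)$ of adjacent vertices. It allows the nodes selected by the bitwise complement of the code of $u$ in ladder $(i,j)$, and by the bitwise complement of the code of $w$ in ladder $(j,i)$.

Each $\mathbf L_r$ induces a single directed path, which leads from the start to the target of its role and contains no other target. A routing is thus a choice of one request per role with disjoint sets $\mathbf L_r$.

The ladder $(i,j)$ is shared only by the roles $i$ and $\{i,j\}$. A word and the complement of a second word select disjoint nodes exactly when the two words are equal. So if each role $i$ chooses $v_i$, disjointness says precisely that each role $\{i,j\}$ with $i<j$ chooses $(v_i,v_j)$. A routing therefore exists if and only if $\Gamma$ has a clique of size $q$. By Lemma 6.3(ii), this holds if and only if $\mathcal G_2$ has a GIS.

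The graph $\mathcal G_2$ is constructed in polynomial time and has $n\ge N$ nodes. Counting ladder nodes, connectors and targets gives

$$\ell\le k=2q(q-1)\ell+q^2+3\binom q2+p\le 6q^2\ell\le 12q^2\log N .$$

Let $a(q)$ be the least integer with $g(a(q))\ge12q^2$. It is computable from $q$. If $\ell<a(q)$, then $N<2^{a(q)}$ and we solve the clique instance by exhaustive search. Otherwise $n$ and $k$ are both at least $a(q)$. Then $k\le g(n)\log n$ and $2^{k/g(k)}\le N$. An algorithm of either type (i) or type (ii) now decides the instance in time $N^{\mathcal O(1)}$, with an exponent independent of $q$. This puts the clique problem in FPT. $\square$

*Proof of Theorem 6.2.* Given a DAG and pairs $(S_1,T_1),\dots,(S_p,T_p)$ with $2p$ distinct terminals, deciding whether there are disjoint $S_i$–$T_i$ paths is W[1]-hard with parameter $p$. Slivkins (2010) proves this for edge-disjoint paths; see also Chitnis (2021). The node-disjoint version follows by attaching a private pendant arc for each terminal occurrence and passing to the line digraph.

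Use the $p$ requests $(S_i,\mathbf U\setminus\{T_j:j\ne i\})$. Their routings are exactly the solutions of the disjoint paths instance. Lemma 6.3(i) thus gives a polynomial-time reduction to testing, with $k=p$.

Finally, suppose there is a polynomial test for $k\le g(n)$. On all other instances $n$ is bounded by a computable function of $k$, so exhaustive search handles them. Testing would then be in FPT. $\square$

## 7 Conclusions and Future Work

For $k$ given causes in an acyclic causal graph with observed nodes, a generalized instrumental set can be found in time $\mathcal O(nm)+2^{\mathcal O(k)}m$, without enumerating the possible sets. Unless FPT = W[1], the single-exponential dependence is necessary in the sense of Theorem 6.1, and testing a given set has no fixed-parameter algorithm at all.

The search relies on every node being available as an instrument. If instruments must come from a prescribed pool, the problem contains testing, which is the case of a pool of size $k$, and so it is W[1]-hard. It would be useful to know which restrictions on the pool preserve tractability. We also leave open whether the base 2 in Theorem 4.2 can be lowered, or attained deterministically.
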